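# A Two-Variable Hardness Proof for Monotonicity in Succinct Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The GLOBAL E-MONOTONICITY problem asks whether the values of the variables of a probabilistic network can be ordered so that the network becomes monotone in distribution. Kwisthout's theorem states that this problem is co-$\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-hard when the network is represented succinctly, so that a variable may have exponentially many values. We give a short, self-contained proof, which in fact yields PSPACE-hardness in the same model. Our network has one evidence variable and one output variable, both with exponentially many values. The output copies the evidence with probability $\frac23$, and advances it by one step of a computation with probability $\frac13$.

## 1 Introduction

A probabilistic network [1] specifies a joint distribution by attaching conditional probabilities to the nodes of a directed acyclic graph. Natural questions about these networks tend to lie in the counting hierarchy. The decision variant of inference is PP-complete [2], that of PARTIAL MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete [3], and verifying monotonicity is co-$\mathrm{NP}^{\mathrm{PP}}$-complete [4].

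Monotonicity means that raising the observations always shifts the distribution of an output variable in the same direction. It thus depends on how the values of each variable are ordered. When the application suggests no orderings, one may ask whether suitable ones exist. This question was studied for individual arcs in [5], and for the network as a whole by Kwisthout [6]. The main theorem of [6] (Theorem 5 there) states that the global question is co-$\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-hard for succinctly represented networks. The argument given there, the only one we know of, starts from a satisfiability problem with three quantifier blocks. It translates the formula into a network as in [3], adds a variable whose values are truth assignments, and uses a table with an exponentially small perturbation to detect a majority. A further variable serves to fix the ordering of the output.

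In this paper we derive the theorem from a network with a single arc, without encoding quantifiers or majorities. Given a function $f$, we map evidence $u$ to output $u$ with probability $\frac23$, and to $f(u)$ with probability $\frac13$. This network can be made monotone if iterating $f$ always leads to a fixed point. It cannot be made monotone if $f$ has a cycle of length at least three. A polynomial-space machine that restarts upon rejection produces exactly this alternative.

Several ingredients are known. A function without cycles other than fixed points preserves some total order; see Szykuła [7, Proposition 1]. Mixtures of order-preserving functions give monotone stochastic matrices; see, e.g., [8]. Our obstruction to monotonicity is a weighted version of the nested edges that are forbidden in the queue layouts of Heath and Rosenberg [9]. Simulating polynomial space by iterating a circuit is standard (see [10], and [11] for questions about cycles), and the use of a clock and a restart is folklore. Our contribution is the network that connects these ideas, together with the proof that a cycle of length at least three defeats every pair of orderings. None of these earlier results is assumed in the proof.

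Section 2 fixes the definitions. Section 3 analyses the network, and Section 4 gives the reduction. Section 5, which the proof does not depend on, explains why we use an output variable with many values. Section 6 concludes.

## 2 Preliminaries

### 2.1 Monotonicity in probabilistic networks

A probabilistic network $\mathbf B$ consists of a directed acyclic graph of variables and, for each variable $V$, a distribution on its finite value set $\Omega(V)$ given each configuration of its parents. The joint distribution $\Pr$ is the product of these distributions. We single out an output variable $C$ and a set $E$ of other variables, the evidence.

**Definition 1 (interpretation [6]).** An *interpretation* of $\mathbf B$ assigns a total order to $\Omega(V)$ for each variable $V$. The orders of different variables are chosen independently.

Given an interpretation, we write $e\preceq e'$ for the componentwise order on configurations of $E$, and we put $F(c\mid e)=\Pr(C\le c\mid e)$.

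**Definition 2 (global monotonicity [4]).** Under a given interpretation, $C$ is *isotone* in $E$ if $F(c\mid e)\ge F(c\mid e')$ for all $c$ and all $e\preceq e'$. It is *antitone* if the reverse inequality holds for all $c$ and all $e\preceq e'$. In either case $C$ is *monotone* (in distribution) in $E$.

This is the strong notion of [6]. The weak notion considers each evidence variable separately. Our reduction has just one evidence variable, so it applies to both.

We say that $e$ and $e'$ *cross* if there are values $c,c'$ with
$$F(c\mid e)>F(c\mid e')\qquad\text{and}\qquad F(c'\mid e)<F(c'\mid e').$$
Crossing depends only on the order of $\Omega(C)$. If there is one evidence variable and two of its values cross, then no ordering of its values makes $C$ monotone.

### 2.2 Computational complexity

Hardness refers to polynomial-time many-one reductions; see [12] for background. A polynomial-space machine can run through all paths of a nondeterministic polynomial-time computation, count the accepting ones, and answer any queries to a PSPACE oracle itself. Hence $\mathrm{PP}\subseteq\mathrm{PSPACE}$ and $\mathrm{NP}^{\mathrm{PSPACE}}=\mathrm{PSPACE}$. As PSPACE is closed under complement,
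$$\text{co-}\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}\subseteq\mathrm{PSPACE}.\tag{1}$$

### 2.3 Succinct representation

We use the model of [6, Section 2.3]. Values are encoded as bit strings, and a conditional probability table may be given as a Boolean circuit. This circuit reads a value and a configuration of the parents, and returns the corresponding rational probability. As in [6], the number of values of a variable may be exponential in the size of the description.

## 3 Monotonicity and cycles

Let $S=\{0,1\}^n$ and $f:S\to S$. The network $\mathbf B_f$ has two variables $E$ and $C$, both with value set $S$, and the arc $E\to C$. The variable $E$ is uniformly distributed, and
$$\Pr(C=c\mid E=u)=\tfrac23\,\mathbf 1[c=u]+\tfrac13\,\mathbf 1[c=f(u)],$$
where $\mathbf 1[\cdot]$ is 1 if the condition holds and 0 otherwise. For any order $\le$ on the values of $C$, we therefore have
$$F(c\mid u)=\tfrac23\,\mathbf 1[u\le c]+\tfrac13\,\mathbf 1[f(u)\le c].\tag{2}$$

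As an example, take three values $1<2<3$ with $f(1)=2$ and $f(2)=3$ (Table 1). If $f(3)=3$, then $F(c\mid u)$ is non-increasing in $u$. If instead $f(3)=1$, which closes a cycle, then the evidence values 2 and 3 cross.

| | $c=1$ | $c=2$ | $c=3$ |
|---|---|---|---|
| $u=1$ | $2/3$ | $1$ | $1$ |
| $u=2$ | $0$ | $2/3$ | $1$ |
| $u=3$, if $f(3)=3$ | $0$ | $0$ | $1$ |
| $u=3$, if $f(3)=1$ | $1/3$ | $1/3$ | $1$ |

Table 1: Cumulative probabilities $F(c\mid u)$ in the example

The next two lemmas show that this behaviour is general. We write $f^N$ for the $N$-fold iterate of $f$.

**Lemma 3.** *If $f^{N+1}=f^N$ for some $N\ge1$, then some interpretation of $\mathbf B_f$ makes $C$ monotone in $E$.*

*Proof.* Give each $u\in S$ the key
$$\big(f^N(u),\,f^{N-1}(u),\,\dots,\,f(u),\,u\big).$$
Order $S$ lexicographically by key, comparing entries as binary numbers. The keys are distinct, so this is a total order. We use it for both $E$ and $C$.

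Since $f^{N+1}=f^N$, the key of $f(u)$ arises from the key of $u$ by deleting the last entry and repeating the first. Both operations preserve the non-strict lexicographic order. Thus $u\le v$ implies $f(u)\le f(v)$, and then (2) gives $F(c\mid u)\ge F(c\mid v)$ for every $c$. □

**Lemma 4.** *If $f$ has a cycle of length at least three, then no interpretation of $\mathbf B_f$ makes $C$ monotone in $E$.*

*Proof.* Fix any order on the values of $C$. It suffices to find two values of $E$ that cross. Let $a$ be the least element of the cycle in this order. Let $p$ and $s$ be its predecessor and successor on the cycle, so that $f(p)=a$ and $f(a)=s$. As the cycle has length at least three, $p\ne s$, and each of $p$, $s$ and $f(s)$ is greater than $a$. We now apply (2).

If $a<p<s$, then $a$ and $p$ cross:
$$F(a\mid a)=\tfrac23>\tfrac13=F(a\mid p),\qquad F(p\mid a)=\tfrac23<1=F(p\mid p).$$

If $a<s<p$, then $p$ and $s$ cross:
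$$F(a\mid p)=\tfrac13>0=F(a\mid s),\qquad F(s\mid p)=\tfrac13<\tfrac23\le F(s\mid s).\qquad\square$$

## 4 Global E-Monotonicity

The decision problem is the following.

> GLOBAL E-MONOTONICITY
>
> **Instance:** A probabilistic network $\mathbf B$ with rational probabilities, an output variable $C$, and a set $E$ of evidence variables not containing $C$.
>
> **Question:** Does some interpretation of $\mathbf B$ make $C$ monotone in $E$?

Let $L\in\mathrm{PSPACE}$, and let $M$ be a deterministic polynomial-space machine that decides $L$. Given an input $x$, encode the configurations of $M$ within its space bound as strings of $m\ge2$ bits, with $m$ polynomial in $|x|$. Let $\alpha_0$ be the initial configuration, and let $\mathrm{next}(\alpha)$ be the configuration that follows $\alpha$. We put $\mathrm{next}(\alpha)=\alpha$ if $\alpha$ is halting, is not a valid encoding, or has no successor within the space bound.

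Let $T=2^m-1$. A halting computation never repeats a configuration, so $\mathrm{next}^T(\alpha_0)$ is the final configuration of $M$ on $x$.

We now add a clock. Let $S$ be the set of pairs $(\alpha,t)$ with $\alpha\in\{0,1\}^m$ and $0\le t\le T$, identified with $\{0,1\}^{2m}$. Define
$$
f(\alpha,t)=
\begin{cases}
(\mathrm{next}(\alpha),\,t+1)&\text{if } t<T,\\
(\alpha,\,T)&\text{if } t=T \text{ and }\alpha\text{ is an accepting configuration},\\
(\alpha_0,\,0)&\text{otherwise.}
\end{cases}
$$

**Theorem 5.** *For succinctly represented networks,* GLOBAL E-MONOTONICITY *is* PSPACE-*hard, and hence* co-$\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-*hard. This holds even for networks with two variables, each of which may have exponentially many values.*

*Proof.* We map $x$ to $\mathbf B_f$, with $f$ as above. The prior of $E$ is the constant $2^{-2m}$. The circuit for $\Pr(C=c\mid E=u)$ computes $f(u)$, which involves one step of $M$ and one update of the clock, and then compares $c$ with $u$ and with $f(u)$. So the network can be constructed in polynomial time.

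Suppose that $M$ accepts $x$. Starting from any element of $S$, the clock reaches $T$ within $T$ steps. Either we are then at a fixed point, or the next step leads to $(\alpha_0,0)$, and $T$ more steps lead to the fixed point $(\mathrm{next}^T(\alpha_0),T)$. Hence $f^{N+1}=f^N$ for $N=2T+1$. By Lemma 3, $\mathbf B_f$ is a 'yes'-instance.

Suppose that $M$ rejects $x$. Then $(\alpha_0,0)$ lies on a cycle of length $T+1\ge4$. By Lemma 4, $\mathbf B_f$ is a 'no'-instance.

Thus every language in PSPACE reduces to the problem. By (1), this includes every language in co-$\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$. □

## 5 Output variables with few values

The theorem of [6] puts no bound on the number of values of any variable. The construction there, however, has a three-valued output, whereas our output has exponentially many values. Under two mild assumptions, a bounded output cannot give the stated hardness unless co-$\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ collapses to co-$\mathrm{NP}^{\mathrm{PP}}$.

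**Proposition 6.** *Fix $k$. There is a* co-$\mathrm{NP}^{\mathrm{PP}}$ *algorithm that decides* GLOBAL E-MONOTONICITY *on all succinct instances in which $|\Omega(C)|\le k$, every evidence configuration has positive probability, and all table entries are given over a common denominator $D$ that is part of the input.*

*Proof.* Reversing the orders of all evidence variables exchanges isotone and antitone, so it suffices to look for an isotone interpretation. Fix an order $\sigma$ on $\Omega(C)$. For values $v,w$ of an evidence variable $E_i$, write $v\sqsubseteq_i w$ if $F(c\mid v,z)\ge F(c\mid w,z)$ for all $c$ and all configurations $z$ of the other evidence variables. This relation is reflexive and transitive.

By changing one evidence variable at a time, we see that an interpretation extending $\sigma$ is isotone exactly when the order of each $E_i$ is contained in $\sqsubseteq_i$. Such orders exist exactly when each $\sqsubseteq_i$ compares every pair of values. So $\sigma$ has no isotone extension if and only if there are $i,v,w,c,z,c',z'$ with
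$$F(c\mid v,z)<F(c\mid w,z)\qquad\text{and}\qquad F(c'\mid v,z')>F(c'\mid w,z').$$

To certify a 'no'-instance, guess such a witness for each of the at most $k!$ orders $\sigma$. Each value of $F$ is a quotient $\Pr(C\le c,\,e)/\Pr(e)$. If the network has $r$ variables, multiplication by $D^r$ turns the numerator and the denominator into sums, over joint configurations, of polynomial-time computable non-negative integers. These sums are #P functions. Since $\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}$, the witnesses can be checked in polynomial time with a PP oracle. □

We read the construction in [6, Section 5] as taking the variables called $\psi$ and $\mathbf{X_A}$ there as evidence. On that reading its networks satisfy the assumptions of Proposition 6, so that construction cannot yield the stated hardness unless the two classes coincide. The statement itself holds in any case, by Theorem 5.

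## 6 Conclusion

For succinctly represented networks, the co-$\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-hardness of GLOBAL E-MONOTONICITY follows from a lexicographic ordering and a comparison of three rows of one table. The same argument gives PSPACE-hardness. Consequently, the unrestricted succinct problem does not belong to co-$\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ unless that class equals PSPACE. We do not prove a matching upper bound. The complexity of the problem with explicit tables, left open in [6], is also not settled by our reduction.

## References

[1] J. Pearl. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference.* Morgan Kaufmann, 1988.

[2] M. L. Littman, S. M. Majercik, and T. Pitassi. Stochastic Boolean satisfiability. *Journal of Automated Reasoning*, 27(3):251–296, 2001.

[3] J. D. Park and A. Darwiche. Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research*, 21:101–133, 2004.

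[4] L. C. van der Gaag, H. L. Bodlaender, and A. Feelders. Monotonicity in Bayesian networks. In *Twentieth Conference on Uncertainty in Artificial Intelligence*, pages 569–576. AUAI Press, 2004.

[5] J. Kwisthout, H. L. Bodlaender, and G. Tel. Complexity results for local monotonicity in probabilistic networks. Technical Report UU-CS-2007-050, Utrecht University.

[6] J. Kwisthout. The computational complexity of monotonicity in probabilistic networks. Technical Report UU-CS-2007-040, Utrecht University, 2007.

[7] M. Szykuła. Checking whether an automaton is monotonic is NP-complete. arXiv:1407.5068, 2014.

[8] M. Baake and J. Sumner. On equal-input and monotone Markov matrices. arXiv:2007.11433, 2020.

[9] L. S. Heath and A. L. Rosenberg. Laying out graphs using queues. *SIAM Journal on Computing*, 21(5):927–958, 1992.

[10] J. Fearnley and R. Savani. The complexity of the simplex method. arXiv:1404.0605, 2014.

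[11] C. H. Papadimitriou and N. K. Vishnoi. On the computational complexity of limit cycles in dynamical systems. arXiv:1511.07605, 2015.

[12] S. Arora and B. Barak. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.
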